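# The Query Complexity of ℓ₁-Constrained Loss Minimization, With and Without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shalev-Shwartz and Srebro minimize a convex $\lambda$-Lipschitz loss of a linear predictor over the $\ell_1$ ball of radius $B$, with features in $[-1,1]$, using $O(\lambda^2B^2/\epsilon^2)$ gradients of a smoothed loss. Their bound does not depend on the number of features. We show that the count cannot be improved, but the smoothing step can be removed. With exponentially many features, every randomized algorithm needs $\Omega(\lambda^2B^2/\epsilon^2)$ exact subgradients, even if its output may be dense and one feature alone has zero loss. The same holds for finite-precision gradients of smooth surrogate losses. Conversely, we give a randomized greedy algorithm that knows neither the loss nor the data and sees only subgradients of the original risk, at points that may lie outside the ball. It reaches expected accuracy $\epsilon$ with $O(\lambda^2B^2/\epsilon^2)$ queries and features.

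## 1 Outline of main results

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be a training set with $\mathbf x_i\in[-1,1]^n$, and let $L$ be convex and $\lambda$-Lipschitz in its first argument. The problem is

$$\min_{\|\mathbf w\|_1\le B}c(\mathbf w),\qquad c(\mathbf w)=\frac1m\sum_{i=1}^mL(\langle\mathbf w,\mathbf x_i\rangle,y_i).\tag1$$

The procedure of [SS08] replaces $L$ by a smooth approximation and then selects one feature per gradient. It reaches accuracy $\epsilon$ in $O(\lambda^2B^2/\epsilon^2)$ iterations for every $n$. The resulting sparsity is optimal [SSZ10]. This leaves open whether a dense method needs fewer iterations, and whether a method needs access to $L$ at all. We prove the following.

- For $n=2^{O(T^2)}$ and the absolute loss, no randomized algorithm that sees $T$ exact values and subgradients of $c$ can guarantee error below $\lambda B/(16\sqrt{T+1})$ (Thm. 1). Finite-precision gradients of smooth surrogates do not help (Thm. 2).
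- For every $n$ and $L$, $O(\lambda^2B^2/\epsilon^2)$ subgradients of $c$ suffice to find a feasible predictor with expected error $\epsilon$ and $O(\lambda^2B^2/\epsilon^2)$ nonzero weights (Thm. 3).

Thus, for $\epsilon\le\lambda B/50$, the randomized subgradient complexity of Eq. (1), in the worst case over $n$, is $\Theta(\lambda^2B^2/\epsilon^2)$, with no logarithmic factors. The constants in the upper bound are absolute but very large.

We know of no earlier bound for this problem that uses only subgradients of $c$ and is free of $n$. Mirror descent needs $O(\lambda^2B^2\log n/\epsilon^2)$ subgradients [NY83]. Greedy selection with unsmoothed subgradients can fail to converge [Nes18]. The projection-free methods of [TJNO20, AN22] and the recent $\tilde O(1/T)$ rate of [BGMM26] depend on the Euclidean Lipschitz constant of $c$, which can be $\lambda\sqrt n$. With gradients of a smoothed loss, $O(\lambda B\sqrt{\log n}/\epsilon)$ queries suffice [Nes05], so a lower bound for surrogates needs exponentially large $n$. The classical lower bounds [NY83, BGP17] use general convex functions, rather than averages of scalar losses on bounded features.

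## 2 Problem Setting

A *black-box algorithm* knows $n$ and $B$. It adaptively chooses points $\mathbf w\in\mathbb R^n$ and receives $c(\mathbf w)$ and a subgradient $\mathbf g(\mathbf w)$, where $\mathbf g$ is an arbitrary measurable selection from $\partial c$. It may randomize, and its output must satisfy $\|\mathbf w\|_1\le B$. We write $\mathbf w^\star$ for a minimizer of Eq. (1). By rescaling, all proofs assume $B=\lambda=1$.

The scalar form of the loss is essential for a bound that is free of $n$. The $\ell_1$ ball in dimension $2^k$ maps linearly onto $[-1,1]^k$, and minimizing a general $\ell_\infty$-Lipschitz convex function over this cube to constant accuracy takes $\Omega(k)$ queries [NY83, BGP17].

Sec. 3 proves the lower bounds and Sec. 4 the upper bound. Other notation is local to each section, and technical lemmas are in the appendix.

## 3 A lower bound on the number of queries

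**Theorem 1** *Let $L(a,y)=\lambda|a-y|$. For every $T\ge1$ there is $n=2^{O(T^2)}$ such that, for every black-box algorithm making $T$ queries, some training set and subgradient selection have the following properties. A feasible predictor with one nonzero weight has $c=0$. With probability at least $0.9$, the algorithm's output has $c\ge\lambda B/(16\sqrt{T+1})$.*

For the second bound, let $B=\lambda=1$ and $\tau\in(0,1]$. A *surrogate query* consists of a point with $\|\mathbf w\|_1\le1/\tau$ and a loss $\tilde L$ such that both $\tilde L$ and its derivative are $1/\tau$-Lipschitz in the first argument. The answer is the value and gradient of the empirical risk of $\tilde L$, with an adversarial error of at most $\tau$ in each entry. For small $\tau$, the admissible losses include the smoothing used in [SS08].

**Theorem 2** *The conclusion of Thm. 1 holds for algorithms making $T$ surrogate queries, with $n=(2T/\tau)^{O(T)}$.*

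The construction uses independent noisy features, as in [SSZ10]. We duplicate them so unevenly that a query exposes only one new source of noise.

Fix a small $\rho$ and let $n=\lceil5\rho^{-(T+1)}\rceil$. Give the features independent *levels* $l(j)\ge1$ with $\Pr[l(j)>l]=\rho^l$. Feature $j$ is *clean* if $l(j)>T+1$. Let $\theta_j=\alpha_{l(j)}+\alpha'_j$, where all $\alpha_l$ and $\alpha'_j$ are independent and uniform on $[1/4,1/2]$.

Half of the training set consists of copies of $\mathbf x=(1,\dots,1)$ with label $1$. The other half has one example for each $\xi\in\{\pm1\}^{T+1}$. Its label is $0$, and $x_j=\theta_j\xi_{l(j)}$, except that $x_j=0$ for clean $j$. Therefore

$$c(\mathbf w)=\frac12\Big|1-\sum_jw_j\Big|+\frac12\mathbb E_\xi\Big|\sum_{l\le T+1}A_l\xi_l\Big|,\qquad A_l=\sum_{j:\,l(j)=l}\theta_jw_j .$$

A clean feature has $c(\mathbf e^j)=0$, and one exists with probability at least $1-e^{-5}$. Subgradients are computed with $\operatorname{sign}(0)=0$.

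In the *ideal run*, query $t$ is answered after setting all features of level above $t$ to zero in the second half of the training set. Let $\mathcal F_t$ record the algorithm's randomness, the features of level at most $t$ with their levels and $\alpha'_j$, and $\alpha_1,\dots,\alpha_t$. Then query $t$ of the ideal run is determined by $\mathcal F_{t-1}$, and its output is determined by $\mathcal F_T$.

**Lemma 1** *With probability at least $1-16\rho$, the output of the ideal run has $c\ge1/(16\sqrt{T+1})$.*

**Proof** Given $\mathcal F_T$, each feature of level above $T$ is clean with probability $\rho$. By Markov's inequality, with probability at least $1-16\rho$ the output has $\ell_1$ weight at most $1/16$ on clean features. If $|1-\sum_jw_j|\ge1/8$, we are done. Otherwise the positive weights sum to at least $7/8$, and the negative weights have total magnitude at most $1/16$. Hence

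$$\sum_lA_l\ge\frac12\Big(\frac78-\frac1{16}\Big)-\frac1{16}=\frac{11}{32}.$$

Lemma 6 and Cauchy–Schwarz give $c\ge11/(64\sqrt{3(T+1)})$. □

**Lemma 2** *Let $\rho\le1/16$. The true and ideal answers to query $t$ of the ideal run differ with probability at most $2^{t+6}\rho^{1/4}$.*

**Proof** Condition on $\mathcal F_{t-1}$, and let $\mathbf w$ be the query. Put $J=\{j:l(j)\ge t\}$ and $\sigma=\max\{|\sum_{j\in J}w_j|,\|\mathbf w_J\|_2\}$. Suppose that $\sigma=0$, or that

$$\min_\xi\Big|\sum_{l\le t}A_l\xi_l\Big|>\sum_{l>t}|A_l|.\tag2$$

Then all residuals have the same signs in both answers, and these signs are independent of $\xi_l$ for $l>t$. Averaging over those $\xi_l$ shows that the values and subgradients agree. It remains to bound the probability that Eq. (2) fails when $\sigma>0$.

For $l>t$, each $j\in J$ has level $l$ independently with probability at most $\rho^{l-t}$. Conditioning on $\alpha_l$ gives $\mathbb EA_l^2\le2\rho^{l-t}\sigma^2$. Thus the right side of Eq. (2) has mean at most $2\sqrt\rho\,\sigma$, and exceeds $\rho^{1/4}\sigma$ with probability at most $2\rho^{1/4}$.

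Let $J'=\{j:l(j)>t\}$. We have $\mathbb E(\sum_{J'}w_j)^2\le2\rho\sigma^2$ and $\mathbb E\|\mathbf w_{J'}\|_2^2\le\rho\sigma^2$. So, except with probability $12\rho$,

$$\max\Big\{\Big|\sum_{J\setminus J'}w_j\Big|,\ \|\mathbf w_{J\setminus J'}\|_2\Big\}\ge\sigma/2 .$$

Given such levels, $A_t=\alpha_t\sum_{J\setminus J'}w_j+\sum_{J\setminus J'}\alpha'_jw_j$ is a sum of independent uniform variables, with standard deviation at least $\sigma/28$. By Lemma 6 its density is at most $28/\sigma$. The sum $\sum_{l<t}A_l\xi_l$ ranges over a fixed symmetric set of at most $2^{t-1}$ values. Hence the left side of Eq. (2) is at most $\rho^{1/4}\sigma$ with probability at most $28\cdot2^t\rho^{1/4}$. Adding the three probabilities proves the claim. □

**Proof** [of Thm. 1] Take $\rho=2^{-4(T+14)}$. By Lemma 2, the true and ideal runs coincide except with probability $2^{-7}$. With probability at least $1-2^{-7}-16\rho-e^{-5}>0.9$, a clean feature exists and the true output satisfies the bound of Lemma 1. Averaging gives a fixed training set with both properties. □

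**Proof** [of Thm. 2] Take $\rho=\tau^3/(400T)$. For query $t$ of the ideal run, $h=\sum_{l(j)>t}|w_j|$ has mean at most $\rho/\tau$. The true and ideal predictions differ by at most $h$ on every example. Moreover, in the second half, the derivative of $\tilde L$ at the ideal prediction is uncorrelated with every feature of level above $t$. So the true and ideal answers differ by at most $h/\tau$ in each entry.

The ideal answer is therefore admissible unless $h>\tau^2$, which has probability at most $1/(400T)$. Let the oracle give it whenever it is admissible, and conclude as before. □

## 4 A greedy algorithm that does not know the loss

We now match Thm. 1. The algorithm smooths the risk with Gaussian noise built from its own past selections. It also adds terms to the selection rule that keep this noise small.

It runs in blocks of $M=2^K$ steps, with $K\ge1$. Let $\mathcal I_k$ be the partition of $\{1,\dots,M\}$ into consecutive intervals of length $2^k$. An interval $I\in\mathcal I_k$ with $k<K$ is *left* if it is the first half of an interval in $\mathcal I_{k+1}$. The second half is then denoted $I'$. Set

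$$\beta_k=2^{-\min(k,K-k)/24},\qquad\gamma_k=\sum_{l=k+1}^K\beta_l,\qquad\kappa_k=2^{K-k}\beta_k^2,\qquad b_k=\eta^{-2}\lceil2^{3k/4}\rceil .$$

Note that $\bar\beta=\sum_{k=0}^K\beta_k\le71$. The absolute constants are $C_0=2\cdot71^2$, $\Lambda=56C_0$, $r=16\Lambda$, and a small $\eta$, chosen at the end, with $1/\eta$ an integer. Let $\nu_1,\dots,\nu_r$ be proportional to $(1-1/r)^{r-i}$ and sum to one.

Block $j$ selects vertices $\mathbf v_{j,1},\dots,\mathbf v_{j,M}$ of the ball. Define

$$\mathbf f_j=\frac1M\sum_t\mathbf v_{j,t},\qquad\mathbf a_{j+1}=\mathbf a_j+\frac{\mathbf f_j-\mathbf a_j}r,\qquad\mathbf p_{j,I}=\frac1M\sum_{t\in I}(\mathbf v_{j,t}-\mathbf a_j),$$

$$\mathbf z_j=\sum_{i<j}\sum_{k=0}^K\sum_{I\in\mathcal I_k}\sqrt{\beta_k}\,\zeta_{i,I}\,\mathbf p_{i,I},$$

where the $\zeta_{i,I}$ are independent standard Gaussians. The symbol $\operatorname{avg}_N$ denotes an average over $N$ fresh draws of $\mathbf z_j$.

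---

INPUT: Block length $M$; subgradient oracle $\mathbf g$

INITIALIZE: $\mathbf a_1=\mathbf 0$; $R=M^{5i}$ with $i$ uniform on $\{1,\dots,M\}$

CONVENTION: $\mathbf G_j,\mathbf H_j,\mathbf D_{j,I},\mathbf Q_{j,t}$ are zero, and need no queries, unless $1\le j\le M$

FOR $j=1,\dots,M+r$

- $\mathbf G_j=\operatorname{avg}_M\ \mathbf g\big((\mathbf f_1+\dots+\mathbf f_{j-1}+\mathbf a_j+\mathbf z_j)/j\big)$
- $\mathbf H_j=\operatorname{avg}_{M/\eta^2}\ \mathbf g\big(R(\mathbf a_j+\mathbf z_j)\big)$
- FOR $t=1,\dots,M$
  - $\mathbf Q_{j,t}=\Lambda\mathbf H_j+\sum_{k<K}\gamma_k\sum_{\text{left }I\in\mathcal I_k:\ t\in I'}\mathbf D_{j,I}$
  - $\mathbf U_{j,t}=\mathbf G_j+72\big(\mathbf Q_{j,t}-\sum_{i=1}^r\frac{\nu_i}M\sum_{s=1}^M\mathbf Q_{j-i,s}\big)$
  - $\mathbf v_{j,t}=$ a vertex $\pm\mathbf e^i$ that minimizes $\langle\mathbf U_{j,t},\cdot\rangle$
  - for each left $I\in\mathcal I_k$ that ends at $t$:
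    $\mathbf D_{j,I}=\frac{\sqrt{\pi/8}}{\kappa_k}\operatorname{avg}_{b_k}\big[\mathbf g(R(\mathbf z_j+\kappa_k\mathbf p_{j,I}))-\mathbf g(R(\mathbf z_j-\kappa_k\mathbf p_{j,I}))\big]$

OUTPUT: $\hat{\mathbf w}=(\mathbf f_1+\dots+\mathbf f_M)/M$

Figure 1: Greedy selection from subgradients of $c$, for $B=1$.

---

The vector $\mathbf G_j$ estimates a smoothed gradient at a prediction of the next iterate. The vectors $\mathbf D_{j,I}$ discourage correlation between the two halves of each interval, and $\mathbf H_j$ discourages drift between blocks. Each $\mathbf Q_{j,t}$ is subtracted again in later blocks, so that it cancels against $\mathbf w^\star$.

Several ingredients have precedents: randomized smoothing [DBW12], optimistic steps [RS13], self-normalized sums [DHS11], and pathwise bounds on quadratic variation [BS15, FRS17].

**Theorem 3** *There is an absolute constant $C$ such that, for every instance of Eq. (1) and every subgradient selection, the algorithm in Fig. 1 (rescaled to radius $B$) makes at most $CM^2$ queries and returns $\hat{\mathbf w}$ with*

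$$\|\hat{\mathbf w}\|_1\le B,\qquad\|\hat{\mathbf w}\|_0\le M^2,\qquad\mathbb E\,c(\hat{\mathbf w})-c(\mathbf w^\star)\le C\lambda B/M .$$

The proof begins with a reduction to one dimension. For $j\le M$, put

$$\bar{\mathbf f}_j=\sum_i\nu_i\mathbf f_{j+i},\qquad\bar{\mathbf d}_j=\bar{\mathbf f}_j-\mathbf a_j,\qquad\mathbf q_{j,I}=\mathbf p_{j,I'}-2^{k-K}\bar{\mathbf d}_j\quad(I\in\mathcal I_k\text{ left}).$$

Summing the inequalities $\langle\mathbf U_{j,t},\mathbf v_{j,t}-\mathbf w^\star\rangle\le0$ over all steps and dividing by $M$ gives

$$X+72Y\le0,\qquad Y=Y_D+\Lambda Y_H,\tag3$$

where, with $j$ running from $1$ to $M$,

$$X=\sum_j\langle\mathbf G_j,\mathbf f_j-\mathbf w^\star\rangle,\quad Y_D=\sum_{j,k}\gamma_k\sum_{\text{left }I\in\mathcal I_k}\langle\mathbf D_{j,I},\mathbf q_{j,I}\rangle,\quad Y_H=\sum_j\langle\mathbf H_j,\mathbf f_j-\bar{\mathbf f}_j\rangle .$$

By Lemma 7, each loss is a mixture of functions $|\cdot-u|$, and its subgradients are the corresponding mixtures of signs. Fix an example $\mathbf x$ and a kink $u$. Replace each of $\mathbf v,\mathbf f,\mathbf a,\mathbf p,\mathbf q,\mathbf z,\mathbf w^\star$, and their linear combinations, by its inner product with $\mathbf x$. Replace each oracle answer by its sign at $u$. We write the resulting scalars in light type, and from now on $X,Y_D,Y_H,Y$ denote their scalar versions. Define

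$$Z=M\big(|\hat w-u|-|w^\star-u|\big)-X-72Y .$$

By Eq. (3), $M(c(\hat{\mathbf w})-c(\mathbf w^\star))$ is at most a mixture of the values $Z$, with total mass at most one. It therefore suffices to prove $\mathbb EZ\le C$ for each fixed $\mathbf x$ and $u$.

The scalars $v_{j,t},f_j,a_j,w^\star$ lie in $[-1,1]$. Let

$$d_j=f_j-a_j,\qquad E_{j,k}=\sum_{I\in\mathcal I_k}p_{j,I}^2,\qquad\Delta_j=\sum_k\beta_kE_{j,k},\qquad V_j=\sum_{i<j}\Delta_i,\qquad W=\sqrt{V_{M+r+1}} .$$

Given the past, $z_j$ is Gaussian with variance $V_j$. Since $E_{j,k}\le2^{k-K+2}$ and $E_{j,K}=d_j^2$, we have $d_j^2\le\Delta_j\le8$ and $\sum_{j\le M}E_{j,0}\le4$.

In Lemmas 3–5, expectations are conditional on $R$. We use $\Phi(s,V)=\mathbb E|s+\sqrt V\zeta|$, whose properties are listed in Lemma 8. The first lemma bounds the error by the size of the noise.

**Lemma 3** *For finite $u$, $\ \mathbb E\big[M(|\hat w-u|-|w^\star-u|)-X\big]\le9\,\mathbb EW+2$.*

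**Proof** Let $s_j=\sum_{i\le j}(f_i-u)$, $\hat s_j=s_j-d_j$ and $\psi_j=\partial_s\Phi(\hat s_j,V_j)$. If $V_j=0$, take $\psi_j=G_j$, which is then a subgradient. The error $\varepsilon_j=\psi_j-G_j$ has conditional mean zero and variance at most $1/M$.

Convexity gives $\Phi(\hat s_j,V_j)\le\Phi(s_{j-1},V_j)+\psi_j(a_j-u)$. Also,

$$\Phi(s_j,V_j)-\Phi(\hat s_j,V_j)-\psi_jd_j\le\min\Big\{\frac{d_j^2}{2\sqrt{V_j}},2|d_j|\Big\}\le\frac{3d_j^2}{\sqrt{V_j+d_j^2}}\le6\big(\sqrt{V_{j+1}}-\sqrt{V_j}\big).$$

Raising the variance to $V_{j+1}$ costs at most $\sqrt{V_{j+1}}-\sqrt{V_j}$. Summing over $j$, and using $\psi_j(w^\star-u)\le|w^\star-u|$, we get

$$M|\hat w-u|\le M|w^\star-u|+X+\sum_j\varepsilon_j(a_j-w^\star)+\sum_j\varepsilon_jd_j+7W .$$

The first sum has mean zero. For the second,

$$\varepsilon_jd_j\le\tfrac12\varepsilon_j^2\sqrt{V_{j+1}}+\frac{d_j^2}{2\sqrt{V_{j+1}}}\le\tfrac12\varepsilon_j^2\big(\sqrt{V_j}+3\big)+\sqrt{V_{j+1}}-\sqrt{V_j},$$

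so its mean is at most $(\mathbb EW+3)/2+\mathbb EW$. □

The next two lemmas show that $Y$ pays for $W$. For $j\le M$, put $V_j^+=V_{j+r+1}$ and $\delta_j=V_j^+-V_j\le8(r+1)$. Call $j$ *regular* if $0<V_j^+\le2V_j$. Whenever $V_j>0$, let $h_j=V_j^{-1/2}$. For regular $j$ we have $h_j\le\sqrt{2/V_j^+}$. Define

$$S=\sum_{j\text{ regular}}h_j\Delta_j,\qquad\bar S=\sum_{j\text{ regular}}h_j\bar d_j^{\,2}.$$

Below, $C_r$ denotes constants that may depend on $r$, but not on $\eta$ or $M$.

Since $f_{j+i}-a_j=d_{j+i}+\frac1r\sum_{l<i}d_{j+l}$ (with $l\ge0$), we have $|\bar d_j|\le2\sqrt{\delta_j}$. Consequently, with sums over left $I\in\mathcal I_k$,

$$\sum_Ip_{j,I}^2\le\delta_j/\beta_k,\qquad\sum_Iq_{j,I}^2\le6\delta_j/\beta_k.\tag4$$

**Lemma 4** *If $|u|\le R/M$, then $\mathbb EY_D\ge\mathbb E[S/4-C_0\bar S]-C_r(1+\eta\,\mathbb EW)$.*

**Proof** We discard the irregular blocks, treat the ideal case $D_{j,I}=h_jp_{j,I}$, and then bound the bias and the sampling error.

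*Irregular blocks.* We always have $|D_{j,I}|\le2/\kappa_k$. By Eq. (4),

$$\sum_I|D_{j,I}q_{j,I}|\le\frac2{\kappa_k}2^{(K-k)/2}\sqrt{6\delta_j/\beta_k}\le5\cdot2^{(k-K)/3}\sqrt{V_j^+}.$$

By Lemma 9(b), these blocks contribute at most $C_r$ in absolute value.

*The ideal case.* Since $2\sum_Ip_{j,I}p_{j,I'}=E_{j,k+1}-E_{j,k}$,

$$\sum_k\gamma_k\sum_Ip_{j,I}p_{j,I'}=\tfrac12\big(\Delta_j-\bar\beta E_{j,0}\big).$$

Cauchy–Schwarz and $\sum_{k<K}2^{k-K}/\beta_k\le2$ give

$$\Big|\bar d_j\sum_k\gamma_k2^{k-K}\sum_Ip_{j,I}\Big|\le\bar\beta|\bar d_j|\sum_{k<K}\sqrt{2^{k-K}E_{j,k}}\le\bar\beta|\bar d_j|\sqrt{2\Delta_j}\le\frac{\Delta_j}4+C_0\bar d_j^{\,2}.$$

Moreover $V_j^+\ge\sum_{i\le j}E_{i,0}$, so $\sum_{\text{regular}}h_jE_{j,0}\le2\sqrt2\,(\sum_{j\le M}E_{j,0})^{1/2}\le6$. Hence the ideal value of the regular blocks is at least $S/4-C_0\bar S-3\bar\beta$.

*Bias.* Let $V_j>0$, and write $p=p_{j,I}$ and $u_0=u/R$. Almost surely, $D_{j,I}$ equals $\sqrt{\pi/2}\,\kappa_k^{-1}\operatorname{sign}(p)$ times the fraction of draws with $|z_j-u_0|<\kappa_k|p|$. Since $|u_0|\le1/M\le\beta_k^2$ and $\kappa_k|p|\le2\beta_k^2$, this interval lies in $[-3\beta_k^2,3\beta_k^2]$.

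The conditional mean of $D_{j,I}$ is therefore $h_jp\,\varphi$, where $\varphi$ is the average of $e^{-s^2/(2V_j)}$ over the interval. For regular $j$, $0\le1-\varphi\le\min\{1,9\beta_k^4/V_j^+\}$. By Eq. (4) and Lemma 9(a), the total bias at level $k$ is at most

$$\frac{C_r}{\beta_k}\int_0^\infty V^{-1/2}\min\{1,9\beta_k^4/V\}\,dV=12C_r\beta_k .$$

These bounds are summable over $k$.

*Sampling error.* The deviation $\varepsilon$ of $D_{j,I}$ from its conditional mean has conditional variance at most $2|p|h_j/(\kappa_kb_k)$. The factor $q=q_{j,I}$ may depend on $\varepsilon$, so we use

$$|\varepsilon q|\le\eta\beta_k^2h_jq^2+\frac{\varepsilon^2}{\eta\beta_k^2h_j}.$$

By Eq. (4) and Lemma 9(a), the first terms sum to at most $C_r\eta\beta_kW$ over the regular blocks at level $k$. We sum the second terms over all $j$ with $V_j>0$, an event that is known before sampling. Cauchy–Schwarz gives $\sum_{j,I}|p_{j,I}|\le2^{K-k/2}W/\sqrt{\beta_k}$. So the mean of this sum is at most

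$$\frac{2\cdot2^{k/2}}{\eta\beta_k^{9/2}b_k}\,\mathbb EW\le2\eta\beta_k\,\mathbb EW,$$

where we used $2^{-k/4}\le\beta_k^6$. Summing over $k$ completes the proof. □

**Lemma 5** *If $|u|\le R/M$, then $\mathbb EY_H\ge\mathbb E[\bar S/56-2S/r]-C_r(1+\eta\,\mathbb EW)$.*

**Proof** Let $u_0=u/R$ and $\omega_j(s)=\Phi(s-u_0,V_j)-\Phi(0,V_j)$. Put $\psi_j=\omega_j'(a_j)$, taking $\psi_j=H_j$ if $V_j=0$. Let

$$\mathcal B_j(s)=\omega_j(s)-\omega_j(a_j)-\psi_j(s-a_j)\ge0 .$$

Set $\alpha=1-(1-1/r)^r\in[1/2,1]$ and $A=r-1+1/\alpha\le r+1$. The recursion for $a_j$ gives $a_{j+r+1}-a_{j+1}=\alpha(\bar f_j-a_{j+1})$, and hence

$$f_j-\bar f_j=A(a_{j+1}-a_j)-\frac{a_{j+r+1}-a_j}\alpha,\qquad\bar d_j=\frac{a_{j+r+1}-a_j}\alpha+\Big(1-\frac1\alpha\Big)\frac{d_j}r.\tag5$$

On $[-1,1]$ we have $0\le\omega_j\le2$. The derivative of $\omega_j$ with respect to the variance has magnitude at most $V^{-1/2}\min\{1,2/V\}$, whose integral is less than $6$. Shifting the summation index therefore gives, for $1\le l\le r+1$,

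$$\Big|\sum_{j\le M}\big(\omega_j(a_{j+l})-\omega_j(a_j)\big)\Big|\le8l .$$

Together with Eq. (5), this yields

$$\sum_j\psi_j(f_j-\bar f_j)\ge\sum_j\mathcal B_j(a_{j+r+1})-A\sum_j\mathcal B_j(a_{j+1})-C_r .$$

For regular $j$, $A\mathcal B_j(a_{j+1})\le(r+1)h_jd_j^2/(2r^2)\le h_j\Delta_j/r$. For irregular $j$ it is at most $4\sqrt{V_j^+}$, and Lemma 9(b) bounds the sum of these terms.

If $V_j\ge2$, then $\omega_j''\ge\sqrt{2/\pi}\,e^{-1}h_j\ge2h_j/7$ on $[-1,1]$. By Eq. (5), $\bar d_j^{\,2}\le8(a_{j+r+1}-a_j)^2+2d_j^2/r^2$. Thus

$$\mathcal B_j(a_{j+r+1})\ge h_j\bar d_j^{\,2}/56-h_j\Delta_j/r .$$

Regular blocks with $V_j<2$ have $V_j^+<4$, so by Lemma 9(a) they contribute at most $C_r$ to $\bar S$. We conclude that $\sum_j\psi_j(f_j-\bar f_j)\ge\bar S/56-2S/r-C_r$.

Finally, $\varepsilon_j=H_j-\psi_j$ has conditional second moment at most $\eta^2/M$, and $|f_j-\bar f_j|\le3\sqrt{\delta_j}$. For $V_j^+>0$,

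$$|\varepsilon_j(f_j-\bar f_j)|\le\frac{\varepsilon_j^2}\eta\Big(\sqrt{V_j}+\sqrt{8(r+1)}\Big)+\frac{9\eta\,\delta_j}{\sqrt{V_j^+}},$$

and the left side vanishes if $V_j^+=0$. By Lemma 9(a), the sum has mean at most $C_r(1+\eta\,\mathbb EW)$. □

**Proof** [of Thm. 3] The output is an average of $M^2$ vertices. Each of the first $M$ blocks makes $M+M/\eta^2+\sum_{k<K}2^{K-k}b_k=O(M/\eta^2)$ queries, and the remaining blocks make none. It remains to bound $\mathbb EZ$.

Since $\sum_k1/\kappa_k=O(1)$, the scalars $Q_{j,t}$ are bounded by an absolute constant. So $|Z|\le CM$ always. There are three cases.

*Near kinks: $|u|\le R/M$.* With $\Lambda=56C_0$ and $r=16\Lambda$, Lemmas 4, 5 and 9(c) give

$$\mathbb EY\ge\mathbb ES/8-C_r(1+\eta\,\mathbb EW)\ge\mathbb EW/4-C_r'(1+\eta\,\mathbb EW).$$

Fix $\eta\le\min\{1,1/(8C_r')\}$. Then $72\,\mathbb EY\ge9\,\mathbb EW-C$, and Lemma 3 gives $\mathbb E[Z\mid R]\le C$.

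*Far kinks: $|u|\ge RM^4$, including $u=\pm\infty$.* At every query the prediction has magnitude at most $R(|z_j|+2)$, and $\mathbb E|z_j|\le\sqrt{8M}$. By Markov's inequality and a union bound, with probability at least $1-C/M$ all these predictions are smaller than $|u|$ in magnitude.

On this event all signs are equal. Then $X=M(|\hat w-u|-|w^\star-u|)$, $Y_D=0$, and $|Y_H|=|\sum_j(f_j-\bar f_j)|\le2r$. Thus again $\mathbb E[Z\mid R]\le C$.

*Intermediate kinks: $R/M<|u|<RM^4$.* These intervals are disjoint for the $M$ possible values of $R$. This case therefore has probability at most $1/M$, and contributes at most $C$ to $\mathbb EZ$. □

The large random scale $R$ is needed only because the kinks of $L$ may lie anywhere. If every $L(\cdot,y_i)$ is known to be affine on each side of $[-\Gamma,\Gamma]$, then $R=M\max\{1,\Gamma/B\}$ suffices, since every kink is near or infinite. This covers the hinge loss, and the absolute loss with bounded labels.

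The proof uses the feasible set only through linear minimization and the bound $|\langle\mathbf w,\mathbf x_i\rangle|\le B$. The query and accuracy bounds of Thm. 3 therefore hold over every compact convex set that satisfies this bound.

## A Technical Lemmas

The first lemma collects two standard facts. Part (a) is Khintchine's inequality, and part (b) can be found in [LV07].

**Lemma 6** *(a) For independent uniform signs, $\mathbb E|\sum_lA_l\xi_l|\ge\|A\|_2/\sqrt3$. (b) A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$. This applies to sums of independent uniform variables.*

The next lemma decomposes a loss into kinks. For $u=\pm\infty$, we read $|s-u|-|s'-u|$ as $-\operatorname{sign}(u)(s-s')$.

**Lemma 7** *If $\ell:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz, there is a measure $\mu$ on $[-\infty,\infty]$, of mass at most one, with*

$$\ell(s)-\ell(s')=\int\big(|s-u|-|s'-u|\big)\,d\mu(u).$$

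*Every element of $\partial\ell(s)$ equals $\int\operatorname{sign}(s-u)\,d\mu(u)$ for some choice of $\operatorname{sign}(0)\in[-1,1]$.*

**Proof** Let $\ell'_\pm$ be the limiting slopes at $\pm\infty$. On $\mathbb R$, take $\mu=\ell''/2$ in the sense of distributions. Put mass $|\ell'_++\ell'_-|/2$ at $-\infty$ if $\ell'_++\ell'_->0$, and at $+\infty$ otherwise. The total mass is $\max\{|\ell'_+|,|\ell'_-|\}$, and both sides of the identity have the same one-sided derivatives. □

By the sum rule, each $\mathbf g(\mathbf w)$ has the form $\frac1m\sum_ig_i\mathbf x_i$, where $g_i$ is a subgradient of the $i$th loss. So Lemma 7 applies to every oracle answer. The following formulas come from differentiating the Gaussian integral.

**Lemma 8** *The function $\Phi(s,V)=\mathbb E|s+\sqrt V\zeta|$ is convex and $1$-Lipschitz in $s$, and is at least $|s|$. For $V>0$,*

$$\partial_s\Phi=\mathbb E\operatorname{sign}(s+\sqrt V\zeta),\qquad\partial_s^2\Phi=2\,\partial_V\Phi=\sqrt{\frac2{\pi V}}\,e^{-s^2/(2V)}\le V^{-1/2}.$$

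The last lemma uses the notation of Sec. 4.

**Lemma 9** *(a) If $F\ge0$ is nonincreasing, then $\sum_{j:V_j^+>0}\delta_jF(V_j^+)\le(r+1)\int_0^{W^2}F$. (b) $\sum_{j\text{ irregular}}\sqrt{V_j^+}\le C_r$. (c) $W\le S/2+C_r$.*

**Proof** Within a residue class modulo $r+1$, the intervals $(V_j,V_j^+]$ are disjoint. This gives (a).

If $j$ is irregular and $V_j^+>0$, then $V_j^+<2\delta_j\le16(r+1)$. Along the irregular indices of one residue class, $V_j^+$ at least doubles at each step. Summing a geometric series gives (b).

For (c), the increment $\sqrt{V_{j+1}}-\sqrt{V_j}$ is at most $h_j\Delta_j/2$ for regular $j$, and at most $\sqrt{V_j^+}$ otherwise. Sum over $j\le M$, and use (b) together with $W\le\sqrt{V_{M+1}}+\sqrt{8r}$. □
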